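# Bilevel Knapsack on Random Instances: When Is It Enough to Interdict a Fractional Follower?

Claude

*Autonomous unpublished manuscript*

The algorithm of Caprara, Carvalho, Lodi, and Woeginger solves the bilevel knapsack problem with interdiction constraints by repeatedly optimizing against a follower who may pack fractions of items. We ask how soon it finds an optimal interdiction and how soon it can stop. We answer both questions asymptotically for $n$ items with independent uniform real data, when the two budgets are fixed fractions of the expected total cost and weight. An explicit curve separates two regimes; for equal budgets it lies at the fraction $3/7$. Above the curve, with high probability, the first interdiction is optimal and the algorithm stops after two iterations. Below the curve it needs $\exp((\gamma+o(1))\sqrt n)$ iterations with high probability, for an explicit $\gamma>0$. Nevertheless, the iteration that finds the optimum converges in distribution without any scaling, and we determine its limit law. In particular, below the curve, the best interdiction against a fractional follower is exactly optimal with a limiting probability strictly between 0 and 1.

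*Keywords:* bilevel programming; knapsack interdiction; probabilistic analysis; phase transition

## 1. Introduction

In an interdiction game, a leader spends a budget on removing resources, and a follower then optimizes over what is left. A standard test case is the bilevel knapsack problem of DeNegre (2011), called DNeg, in which each player has one knapsack constraint. It is $\Sigma_2^p$-complete (Caprara et al. 2014).

Caprara et al. (2016) attack DNeg by letting the follower pack fractions of items, which turns the game into a single *mixed-integer program* (MIP). Their algorithm CCLW solves this MIP, evaluates the resulting interdiction against the true follower, adds cuts, and repeats. Their experiments show two patterns. The optimum nearly always appears in the first or second iteration. The total number of iterations, however, jumps from two to several hundred as the budgets decrease. In this paper we ask what becomes of these patterns when the number of items grows.

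**The literature around DNeg.** Faster exact methods are due to Fischetti et al. (2019), Della Croce and Scatamacchia (2020), and Weninger and Fukasawa (2023). Della Croce and Scatamacchia observe the same division into easy and hard budgets with up to 500 items. Fischetti et al. (2018) develop the fractional follower into a general heuristic. Weninger (2026) gives a fully polynomial approximation scheme for the fractional model and shows that its optimal interdiction can lose a factor arbitrarily close to 2. With a small tolerance, his method is still exactly optimal on almost 90% of his benchmark instances. The only explanation of such exactness that we know is Theorem 7 of Caprara et al. (2016): two iterations suffice if the follower can pack everything left by *every* maximal interdiction.

For single-level random knapsacks, Lueker (1982) bounds the expected integrality gap by $O(\log^2n/n)$. Goldberg and Marchetti-Spaccamela (1984), Dyer and Frieze (1989), and Dey et al. (2023) combine such bounds with reduced costs to confine the optimum to polynomially many candidates. We use their notion of a core of items with small reduced cost. To get down to a bounded number of candidates in a game, we must also compare the fluctuations of the two players. For this we adapt the factorial moment method of Borgs et al. (2001, 2009) for number partitioning, and the doubling argument of Lueker (1998) for subset sums.

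**Results and organization of the paper.** We work with independent uniform real data and fixed budget fractions $\alpha$ for the leader and $\beta$ for the follower. Section 2 defines the model, and §3 describes the near-optimal interdictions. In §4 we find a threshold $\beta_c(\alpha)$. With high probability, CCLW solves two MIPs above it (Theorem 1) and $\exp((\gamma+o(1))\sqrt n)$ MIPs below it (Theorem 2). For equal budgets the threshold is $3/7$, whereas the earlier sufficient condition fails below $2/3$. Section 5 contains the main result (Theorem 3), the limit law of the iteration that finds the optimum when $\beta<\beta_c(\alpha)$. Section 6 returns to the published experiments, and §7 concludes.

## 2. Definitions and Preliminaries

Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i$, a leader's cost $v_i$, and a follower's weight $w_i$. These $3n$ numbers are independent and uniform on $[0,1]$. The budgets are $C_u=\alpha n/2$ and $C_l=\beta n/2$, with $\alpha,\beta\in(0,1)$ fixed.

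We write $\ell=\ln n$, $p(S)=\sum_{i\in S}p_i$, and $\oplus$ for symmetric difference. *With high probability* (w.h.p.) means with probability tending to 1. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

An *interdiction* is a set $X$ with $v(X)\le C_u$. Its value is
$$K(X)=\max\{p(Y):Y\subseteq N\setminus X,\ w(Y)\le C_l\},$$
and $OPT=\min_XK(X)$. By duality, a fractional follower earns $U(X)=\min_{z\ge0}L(X,z)$, where
$$L(X,z)=zC_l+\sum_{i\notin X}(p_i-zw_i)^+ .$$
The minimum is attained at the profit-to-weight ratio $z_X$ of the critical item, the first one that the greedy algorithm cannot pack. We put $z_X=0$ if everything fits. Dropping the critical item shows $K(X)\ge U(X)-\min\{1,z_X\}$. Let $UB=\min_XU(X)$.

After its auxiliary variables are eliminated, the method of Caprara et al. (2016) reads as follows.

**Algorithm 2.1** (CCLW). Set $BEST=+\infty$. For $k=1,2,\dots$:

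1. Solve $\mathrm{MIP}^k$: minimize $L(X,z)$ over interdictions $X$ and $z\ge0$, subject to the *strong cut* $L(X,z)-zw_{\max}\le BEST-\delta$ and the *packing cuts* $p(Y^j\setminus X)\le BEST-\delta$ for $j<k$.
2. Stop if $\mathrm{MIP}^k$ is infeasible or has value at least $BEST+p_{\max}$.
3. Extend the solution to a maximal interdiction $X^k$, compute a best reaction $Y^k$, and set $BEST=\min\{BEST,p(Y^k)\}$.

Ties are broken arbitrarily. The tolerance $\delta$ is 1 for integer data. Here it is any positive number not exceeding the least difference between distinct subset sums of profits, so $\delta\le n/(2^n-1)$. The numbers $p_{\max}$ and $w_{\max}$ are the largest profit and weight in an interval of the ratio order that contains every possible critical item. This covers CCLW with or without its preprocessing.

**Definition 1.** Let $M_n$ be the number of MIPs solved by CCLW, and let $J_n$ be the first iteration after which $BEST=OPT$.

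For multipliers $\theta=(z,\lambda)\ge0$, put
$$g_i=p_i-zw_i,\qquad h_i=g_i-\lambda v_i,\qquad e_i=|g_i^+-\lambda v_i|,$$
and let $P=\{i:g_i>0\}$ and $A=\{i:h_i>0\}$. Define
$$V(\theta)=zC_l-\lambda C_u+\sum_i(g_i^+-h_i^+),\qquad \nabla V(\theta)=\big(C_l-w(P\setminus A),\ v(A)-C_u\big).$$
Note that $g_i^+-h_i^+=\min\{g_i^+,\lambda v_i\}$. For all $X$ and all $Y\subseteq N\setminus X$, direct substitution gives
$$E_\theta(X):=L(X,z)-V(\theta)=\lambda\,(C_u-v(X))+e(X\oplus A),\tag{1}$$
$$L(X,z)-p(Y)=z\,(C_l-w(Y))+\sum_{i\in Y\oplus(P\setminus X)}|g_i|.\tag{2}$$
For feasible $X$ and $Y$, all terms on the right are nonnegative.

We use two known results. The first follows from the Vapnik–Chervonenkis inequality for relative deviations (Boucheron et al. 2005, Theorem 5.1).

**Lemma 1.** *With probability at least $1-n^{-10}$, for every polytope $D\subseteq[0,1]^3$ with at most 20 facets, the number, total cost, and total weight of the items in $D$ differ from their expectations by at most $C(\sqrt{n\ell\operatorname{vol}D}+\ell)$.*

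**Lemma 2** (Lueker 1998). *If $k\ge C\ln(2/\eta)$ numbers are independent and uniform on $[-1,1]$, then with probability at least $1-\eta$ every point of $[-1/2,1/2]$ is within $\eta$ of one of their subset sums.*

## 3. On the Structure of Random Instances

### 3.1. The Limit Game

Integrating over the profits gives $\mathbb EV=nf$, where
$$f(z,\lambda)=\frac{\beta z-\alpha\lambda}2+\psi(z,0)-\psi(z,\lambda),\qquad \psi(z,\lambda)=\frac12\int_{[0,1]^2}\big((1-zw-\lambda v)^+\big)^2\,dw\,dv.$$
Differentiation shows $f_{zz}\ge0$, $f_{\lambda\lambda}<0$, and $f_{z\lambda}<0$. Thus $f$ is convex in $z$ and concave in $\lambda$. In the open quadrant its Hessian is nonsingular and locally Lipschitz.

On the event of Lemma 1, uniformly for bounded multipliers, we have $V=nf+o(n)$ and
$$\nabla V(\theta')-\nabla V(\theta)=n\big(\nabla f(\theta')-\nabla f(\theta)\big)+O\big(\sqrt{n\ell|\theta'-\theta|}+\ell\big).\tag{3}$$
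If $\lambda$ is bounded away from zero, then also
$$|\{i:e_i\le x\}|\le C(nx+\ell)\quad\text{for all }x\ge0.\tag{4}$$

Let $\lambda_0$ maximize $f(0,\cdot)$, so that $\mathbb E[v_1;\,p_1>\lambda_0v_1]=\alpha/2$. This gives $\lambda_0=1/\sqrt{3\alpha}$ for $\alpha\le1/3$, and $\lambda_0=3(1-\alpha)/2$ otherwise. Define
$$\beta_c(\alpha)=\Pr(p_1\le\lambda_0v_1)=\begin{cases}1-\sqrt{3\alpha}/2,&\alpha\le1/3,\\ 3(1-\alpha)/4,&\alpha\ge1/3.\end{cases}$$
Then $f_z(0,\lambda_0)=(\beta-\beta_c)/2$. The equation $\beta_c(\alpha)=\alpha$ has the solution $\alpha=3/7$.

**Lemma 3.** *If $\beta<\beta_c(\alpha)$, then $f$ has a unique saddle point $\theta^*=(z^*,\lambda^*)$, and both coordinates are positive.*

*Proof.* A saddle point exists on $[0,2/\beta]\times[0,2/\alpha]$. It avoids the two outer edges because $0\le\psi(z,0)-\psi(z,\lambda)\le1/2$. If $z^*=0$, then $\lambda^*=\lambda_0$, which contradicts $f_z(0,\lambda_0)<0$. If $\lambda^*=0$, then $z^*=0$, because $f(z,0)=\beta z/2$. Finally, the saddle points form a convex set and the Hessian is nonsingular. □

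Assume $\beta<\beta_c(\alpha)$ for the rest of this section. Let $H$ be the Hessian at $\theta^*$, let $w_0=\min\{1,1/z^*\}$, and define
$$T_1=\{(w,v)\in[0,1]^2:z^*w+\lambda^*v<1\},\qquad T_2=[0,w_0]\times[0,1],$$
$$\kappa_1=\min_\chi\int_{T_1}(w-\chi v)^2,\qquad \kappa_2=\int_{T_2}w^2 .$$
The subscripts 1 and 2 refer to leader and follower, $|T_j|$ denotes area, and $\chi$ denotes the minimizer. Since $T_1\subseteq T_2$,
$$\kappa_1\le\min_{x}\int_{T_2}(w-xv)^2=\tfrac7{16}\kappa_2.\tag{5}$$
The second derivative of $f$ at $\theta^*$ in the direction $(1,-\chi)$ is $\kappa_2-\kappa_1>0$. Hence $z^*$ is the only minimizer of the convex function $\max_\lambda f(\cdot,\lambda)$.

### 3.2. Choosing the Multipliers

Good multipliers depend on the instance. We show that this dependence does not bias the items of small reduced cost.

**Definition 2.** The *leader's core* of $\theta$ consists of the items with $|h_i|\le\ell^3/n$, recorded as points $(nh_i,w_i,v_i)$. The *follower's core* is defined in the same way with $g_i$ in place of $h_i$.

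**Lemma 4.** *There is a random $\hat\theta=\theta^*+O(\ell/\sqrt n)$ for which the following holds up to $o(1)$ in total variation. The point $\hat\theta$, the vector $\nabla V(\hat\theta)$, and the two cores are independent. The vector is uniform on $Q=\ell^{1/4}H[0,1)^2$. The cores are Poisson processes of unit intensity on $[-\ell^3,\ell^3]\times T_j$, $j=1,2$.*

*Proof.* Call this law the *ideal model*. Consider the $O(n\ell^{3/2})$ points $\theta\in\theta^*+(\ell^{1/4}/n)\mathbb Z^2$ within distance $\ell/\sqrt n$ of $\theta^*$. Call $\theta$ *balanced* if $\nabla V(\theta)\in Q$.

For a fixed $\theta$, Poisson approximation shows that the cores have the ideal law up to $o(1)$. They contain at most $\ell^4$ items, except with probability $O(n^{-10})$. Given the cores, $\nabla V(\theta)$ is a constant plus a sum of independent copies of $(-w_i\mathbf 1_{i\in P\setminus A},\,v_i\mathbf 1_{i\in A})$ over the other items. Apart from a part of exponentially small mass, its law has a density, which on $Q$ equals
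$$n^{-1}\varphi\big(\sqrt nH(\theta-\theta^*)\big)+O(n^{-4/3}).$$
Here $\varphi$ is the centered Gaussian density with the covariance of one summand at $\theta^*$. To see this, condition on $|A|$ and $|P\setminus A|$, apply the local limit theorem for densities to the two independent coordinates, and average over the multinomial law (see Petrov 1975, Chapter VII).

The numbers $\pi_\theta=|Q|n^{-1}\varphi(\sqrt nH(\theta-\theta^*))$ form a Riemann sum for $\int\varphi=1$. Therefore, uniformly over events $\mathcal E_\theta$ determined by the cores and the gradient at $\theta$,
$$\sum_\theta\Pr(\theta\text{ balanced},\ \mathcal E_\theta)=\sum_\theta\pi_\theta\Pr\nolimits_{\rm ideal}(\mathcal E_\theta)+o(1).\tag{6}$$
In particular, the number $Z$ of balanced points satisfies $\mathbb EZ\to1$.

If $\theta\ne\theta'$ are both balanced, then (3) gives $x:=n|\theta'-\theta|\le C\ell$. At such distances, $\nabla V(\theta')-\nabla V(\theta)$ is determined by the cores of $\theta$. In the ideal model it has mean $nH(\theta'-\theta)$. By Bernstein's inequality, it deviates by more than $x^{2/3}$ with probability at most $C\exp(-c\ell^{1/12})$, and there are only $O(\ell^2)$ points $\theta'$ to consider.

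Moreover, w.h.p. $\nabla V(\theta)$ is at distance at least $\ell^{1/5}$ from the boundary of $Q$. The translates $Q+nH(\theta'-\theta)$ are disjoint, so $\nabla V(\theta)+nH(\theta'-\theta)$ is then at distance at least $\max\{\ell^{1/5},cx-C\ell^{1/4}\}>x^{2/3}$ from $Q$. Now (6) gives $\mathbb E[Z;Z\ge2]\to0$. So w.h.p. exactly one point is balanced. We call it $\hat\theta$, and (6) gives its law. □

Unless stated otherwise, $g,h,e,A,P,E$ now refer to $\hat\theta=(\hat z,\hat\lambda)$. We write $\hat V=V(\hat\theta)$ and $\nabla V(\hat\theta)=(R_l,-R_u)$, so that $R_l,R_u=O(\ell^{1/4})$.

### 3.3. Near-Optimal Interdictions

If an interdiction has $L(X,z)\le\hat V+3$, then $z$ is bounded, and (1) gives $L(X,z)\ge n\max_\lambda f(z,\lambda)-o(n)$. Therefore
$$L(X,z)\le\hat V+3\quad\Longrightarrow\quad z=z^*+o(1).\tag{7}$$
The next lemma is a quantitative version. Put $s(X)=C_l-w(P\setminus X)$.

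**Lemma 5.** *W.h.p. the following holds for every interdiction with $U(X)\le\hat V+3$. We have $U(X)\ge\hat V-C\ell^2/n$, and with $t=(U(X)-\hat V)^++\ell^2/n$,*
$$|z_X-\hat z|\le C\sqrt{t/n},\quad E(X)\le Ct,\quad |s(X)|\le C\sqrt{nt},\quad U(X)-K(X)\le C\ell\sqrt{t/n}.$$

*Proof.* By (7), $x=z_X-\hat z=o(1)$. Put $\theta'=\hat\theta+x(1,-\chi)$. Integrating (3) gives $V(\theta')-\hat V\ge cnx^2-C|x|(\sqrt{n\ell|x|}+\ell)$. After changing the constants,
$$U(X)-E_{\theta'}(X)=V(\theta')\ge\hat V+cnx^2-C\ell^2/n.\tag{8}$$
This proves the bounds on $U(X)$ and $x$, and it shows $E_{\theta'}(X)\le Ct$.

By (4), at most $C\sqrt{nt}$ items have $e_i(\theta')\le\sqrt{t/n}$. By (1), at most $C\sqrt{nt}$ other items lie in $X\oplus A(\theta')$. Also $|e_i-e_i(\theta')|\le C|x|$ for all $i$, and $e_i\le C|x|$ on $A\oplus A(\theta')$. Hence $|X\oplus A|\le C\sqrt{nt}$. The bounds on $E(X)$ and $s(X)$ follow.

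For the last bound, note that $X$ contains at most a constant number $C_0$ of items with $v_i\ge1/2$ and $g_i\le\hat\lambda/4$, because each adds at least $\hat\lambda/4$ to $E(X)$. In the follower's core, the signed weights $\operatorname{sign}(g_i)w_i$ are independent and uniform on $[-w_0,w_0]$. Their subset sums are a translate of the subset sums of the weights. By Lemma 2, w.h.p. we can therefore form $C_0+1$ disjoint groups of $O(\ell)$ items with $v_i\ge1/2$ and $|g_i|\le C\ell/n$, such that the subset weights of each group are $n^{-2}$-dense in some interval $[\bar w-1,\bar w+1]$.

One group $I$ avoids $X$. Run the greedy algorithm on $N\setminus(X\cup I)$ with capacity $C_l-\bar w$, up to the critical item. The resulting packing and $P\setminus(X\cup I)$ are initial segments of the same ratio order, and their weights differ by $O(\sqrt{nt})$. For small $y>0$, the items with $v_i\ge1/2$ and ratio in $(\hat z,\hat z+y)$ weigh at least $cny-C\ell$, and the same holds for $(\hat z-y,\hat z)$. So the critical item exists, and its ratio $z'$ satisfies $|z'-\hat z|\le C\sqrt{t/n}$.

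Add a subset of $I$ that leaves $O(n^{-2})$ capacity unused. By (2) at $z'$,
$$U(X)-K(X)\le O(n^{-2})+\sum_{i\in I}|p_i-z'w_i|\le C\ell\sqrt{t/n}.\qquad\square$$

The interdictions in Lemma 5 satisfy $K(X)\ge\hat V+t/2-C\ell^2/n$. All others satisfy $K(X)>\hat V+2$. Hence
$$OPT\ge\hat V-C\ell^2/n,\qquad K(X)\le\hat V+O(\ell^2/n)\ \Longrightarrow\ U(X)\le\hat V+O(\ell^2/n).\tag{9}$$

## 4. Proving Optimality

### 4.1. Large Budgets

**Theorem 1.** *In the model of §2, if $\beta>\beta_c(\alpha)$, then w.h.p. $J_n=1$ and $M_n=2$.*

*Proof.* Here $A$ and $E$ refer to the multipliers $(0,\lambda_0)$. Let $\Pi=\min_Xp(N\setminus X)$. Removing $o(n)$ items from $A$ yields an interdiction, so $\Pi\le nf(0,\lambda_0)+o(n)$. We claim that $L(X,z)-z\ge\Pi$ for all interdictions $X$ and all $z\ge0$.

Suppose that $(X,z)$ violates the claim. Then $z(C_l-1)\le n$, so $z$ is bounded. By (1) and convexity,
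$$L(X,z)\ge V(z,\lambda_0)\ge nf(0,\lambda_0)+nz(\beta-\beta_c)/2-o(n),$$
so $z=o(1)$. Since $L(X,0)\le L(X,z)+zn$, we get $E(X)=o(n)$. Then (4) gives $|X\oplus A|=o(n)$, and hence $w(N\setminus X)=\beta_cn/2+o(n)\le C_l-1$. But this implies $L(X,z)-z\ge p(N\setminus X)\ge\Pi$, a contradiction.

The claim gives $OPT\ge\Pi$. After the first iteration $BEST\le UB\le\Pi$, so $J_n=1$. Since $w_{\max}\le1$, the claim also shows that the strong cut makes $\mathrm{MIP}^2$ infeasible. □

### 4.2. Small Budgets

Below the threshold, the strong cut leaves a window of constant width above the optimum. Counting the interdictions in this window resembles counting partitions into distinct parts, and it produces a constant of Hardy–Ramanujan type.

**Theorem 2.** *In the model of §2, if $\beta<\beta_c(\alpha)$, then in probability*
$$\frac{\ln M_n}{\sqrt n}\longrightarrow\gamma=\pi\sqrt{2|T_1|\Delta/3},\qquad\text{where }\Delta=\min\{z^*,1\}.$$

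*Proof.* **Many near-optimal interdictions.** Fix $\Delta'\in(0,\Delta)$ and a small $\eta>0$, and let
$$B=\{i:|h_i|\le1/(\eta\sqrt n),\ v_i\ge\eta,\ w_i\ge\eta\}.$$
On $B$ we have $g_i\ge\hat\lambda\eta/2$ and $e_i=|h_i|$. By Lemma 1, the points $(\sqrt nh_i,w_i,v_i)$, each given mass $1/\sqrt n$, converge locally to Lebesgue measure on $\mathbb R\times T_1$.

Put $x=\pi\sqrt{|T_1|/(6\Delta')}$. Form $S\subseteq B$ by including each $i$ independently with probability $1/(1+\exp(x\sqrt ne_i))$. We use
$$\int_0^\infty\frac{r\,dr}{1+e^r}=\int_0^\infty\ln(1+e^{-r})\,dr=\frac{\pi^2}{12}.$$
The mean of $e(S)$ is at most $\Delta'+o(1)$. The entropy of $S$ is $(\gamma'+o(1))\sqrt n$, where $\gamma'\to\pi\sqrt{2|T_1|\Delta'/3}$ as $\eta\to0$. By symmetry in $h$, the mean of $v(A\oplus S)$ is $C_u+o(\sqrt n)$.

Apply Chebyshev's inequality to these sums and to the logarithm of the probability of $S$. It gives $\exp((\gamma'-o(1))\sqrt n)$ sets with $e(S)\le\Delta'+o(1)$ and $v(A\oplus S)=C_u+o(\sqrt n)$. We may also require that, for each sign of $h_i$, they omit at least $c\sqrt n$ items of $B$ with $v_i\le2\eta$.

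Adding $o(\sqrt n)$ such items to $S$ brings the unused budget into $[0,2\eta]$. This raises $e(S)$ by $o(1)$, and the map is at most $\exp(o(\sqrt n))$-to-one. We obtain a family $\mathcal X$ of $\exp((\gamma'-o(1))\sqrt n)$ interdictions that agree with $A$ outside $B$ and, for small $\eta$, satisfy
$$E(X)\le\Delta'+2\eta\hat\lambda+o(1)\le\Delta-\eta .$$
Taking $\Delta'$ and $\eta$ small also shows that $UB\le\hat V+o(1)$.

**Lower bound.** The members of $\mathcal X$ have $z_X=z^*+o(1)$, while $z_\emptyset\ge z^*+c$ because $w(P)\ge C_l+cn$. All items with intermediate ratios enter the definition of $p_{\max}$ and $w_{\max}$. They include items with $(p_i,w_i)$ arbitrarily close to $(\Delta,w_0)$. Hence
$$\min\{p_{\max},\hat zw_{\max}\}\ge\Delta-o(1).\tag{10}$$
By (9), $BEST\ge\hat V-o(1)$ at all times. So for $X\in\mathcal X$, the pair $(X,\hat z)$ satisfies the strong cut and has value below $BEST+p_{\max}$. The algorithm cannot stop until every $X\in\mathcal X$ violates a packing cut.

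Suppose that $X$ violates the cut of a packing $Y$. Then the right side of (2), applied to $Y\setminus X$, is at most 2. Its first term gives $w(Y\cap X)\le2/\hat z$, and its second term gives $|B\setminus(X\cup Y)|\le C/\eta$. Thus $X\cap B$ differs from $B\setminus Y$ in at most $C/\eta$ items. One cut therefore removes at most $n^{C/\eta}$ members of $\mathcal X$. Now let $\eta\to0$ and $\Delta'\to\Delta$.

**Upper bound.** After the first iteration, $BEST\le\hat V+o(1)$. The solution $(X,z)$ of a later iteration that does not stop satisfies $L(X,z)\le BEST+\min\{1,z\}$. By (7), every iterate has $U(X^k)\le\hat V+\Delta+o(1)$.

By Lemma 5 and (2) at $z_{X^k}$, every $Y^k$ lies in $N'=\{i:p_i-z^*w_i\ge-\eta\}$. The set $X^k$ avoids $Y^k$, whereas all later iterates meet it. So the sets $X^k\cap N'$ are distinct.

By (8), $E_{\theta'}(X^k)\le\Delta+o(1)$ for some $\theta'=\theta^*+o(1)$. We may round $\theta'$ to a grid of mesh $n^{-2}$, which leaves $O(n^4)$ possibilities. For each of them and each fixed $x>0$, the number of sets $S\subseteq N'$ with $\sum_Se_i(\theta')\le\Delta+o(1)$ is at most
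$$\exp\Big(x\sqrt n(\Delta+o(1))+\sum_{i\in N'}\ln\big(1+e^{-x\sqrt ne_i(\theta')}\big)\Big).$$
For $y=o(1)$, the region of the cube that corresponds to $i\in N'$ and $e_i(\theta')\le y$ has volume at most $(2|T_1|+C\eta)y$. By Lemma 1 and (4), the sum is at most $(2|T_1|+C\eta)\pi^2\sqrt n/(12x)$. Minimizing over $x$ and letting $\eta\to0$ gives $\gamma$. □

The lower bound used only that $Y$ is a feasible packing. It therefore survives any other rule for choosing the packings, even with polynomially many cuts per iteration.

## 5. Finding the Optimum

Throughout this section $\beta<\beta_c(\alpha)$. We work in the ideal model of Lemma 4, given $\hat\theta$, and measure profit in units of $\varepsilon=\ell/n$.

### 5.1. Two Subset-Sum Problems

An item in the leader's core receives the *penalty* $r_i=|h_i|/\varepsilon$ and the *mark* $a_i=(a_i^v,a_i^w)=-\operatorname{sign}(h_i)(v_i,w_i)$. An item in the follower's core receives $r_i=|g_i|/\varepsilon$ and $a_i=-\operatorname{sign}(g_i)w_i$. In core $j$, the penalties form a Poisson process of rate $2|T_j|\ell$ on $[0,\ell^2]$. The marks are symmetric and are independent of each other and of the penalties.

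Put $b_j=\pi^2|T_j|/3$. Let $d_i=a_i^w-\chi a_i^v$ for the leader and $d_i=a_i$ for the follower, so that $|T_j|\,\mathbb Ed_i^2=\kappa_j$. We omit the index $j$ when the core is understood. For subsets $S$ of a core, define
$$\Lambda(\zeta,\tau)=\sum_i\ln(1+e^{-\zeta r_i+\tau d_i}),\qquad \mathbb P_{\zeta,\tau}(S)=e^{-\zeta r(S)+\tau d(S)-\Lambda(\zeta,\tau)}.$$
Under this law, the items belong to $S$ independently, with probabilities $q_i=1/(1+e^{\zeta r_i-\tau d_i})$.

**Lemma 6.** *W.h.p. the following holds uniformly on compact subsets of $\{\zeta>0\}$.*

(a) *The function $\Lambda/\ell$ converges, with its derivatives, to $(b+\kappa\tau^2)/(2\zeta)$.*

(b) *Under $\mathbb P_{\zeta,\tau}$, the probability that $(r(S),d(S))$ lies in any translate of a fixed box is within $o(1/\ell)$ of the Gaussian probability with the same mean and covariance. The same holds for $r(S)$ alone, with error $o(1/\sqrt\ell)$.*

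*Both statements persist if $o(\ell)$ items are deleted from each bounded range of penalties and the $d_i$ are changed by $o(1)$.*

*Proof.* W.h.p. every unit range of penalties contains $\Theta(\ell)$ items, which controls the tails of all sums. Part (a) then follows from the law of large numbers and the identity
$$\int_0^\infty\big[\ln(1+e^{x-r})+\ln(1+e^{-x-r})\big]dr=\frac{\pi^2}6+\frac{x^2}2.$$

By (a), the covariance matrix in (b), divided by $\ell$, has a positive definite limit. Lyapunov's central limit theorem applies. The characteristic function at $x\in\mathbb R^2$ has modulus at most
$$\exp\Big(-\sum_iq_i(1-q_i)\big(1-\cos(x_1r_i+x_2d_i)\big)\Big).$$
On any bounded set of $x$ this is at most $\exp(-c\ell|x|^2)$, by the uniform law of large numbers for the items with $r_i\le1$. Fourier inversion and dominated convergence give (b) for test functions with compactly supported transform. The usual approximation extends it to boxes, as in Stone (1965). □

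Let $\zeta_n$ maximize $(\ell-\Lambda(\zeta,0))/\zeta$, let $m$ be the maximum, and put $x_S=r(S)-m$. These depend only on the penalties, and $\zeta_n\to b$ and $m=O(\ell)$. We have $\mathbb P_{\zeta_n,0}(S)=e^{-\zeta_nx_S}/n$, and $x_S$ has mean zero under this law. Lemma 6(b) gives a constant $c_0>0$ such that, for fixed $u$,
$$\sum_S(u-x_S)^+=(c_0+o(1))\,e^{bu}\,n/\sqrt\ell.\tag{11}$$

For a subset $S$ of the leader's core with $a^v(S)\le R_u$, define
$$u(S)=x_S+\hat\lambda\,(R_u-a^v(S))/\varepsilon,\qquad y(S)=(R_l+a^w(S))/\sqrt\ell .$$
For the follower's core, define
$$G(s)=\min\{r(S)+\hat z\,(s-a(S))/\varepsilon:\ a(S)\le s\}.$$
These are rescaled versions of the right sides of (1) and (2).

**Lemma 7.** (a) *The points $(u(S),y(S))$ converge in distribution, on bounded sets, to a process that, given certain random variables $c_1>0$ and $\mu_1$, is Poisson with intensity $c_1\exp\big(b_1u-b_1(y-\mu_1)^2/(2\kappa_1)\big)$.*

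(b) *Let $s_j/\sqrt\ell\to y_j$ for finitely many distinct nonzero $y_j$. Then the variables $G(s_j)-m_2$ converge jointly to*
$$c_2+\frac{(y_j-\mu)^2}{2\kappa_2}+\frac{\ln\xi_j}{b_2}.$$
*Here $c_2$ is a constant, $\mu$ is centered normal with variance $(2\ln2-1)\kappa_2/b_2$, the $\xi_j$ are standard exponential, and these variables are independent.*

*Proof.* We condition on the penalties and on $R_u,R_l$, and compute factorial moments. W.h.p. the empty set contributes no point in a bounded region, so we ignore it.

Call a tuple $(S_1,\dots,S_k)$ *typical* if, for every nonempty $I\subseteq\{1,\dots,k\}$, the number of items that lie in exactly the sets indexed by $I$ is within $\ell^{2/3}$ of its mean under $\mathbb P_{\zeta_n,0}^{\otimes k}$. These means are $\Theta(\ell)$. The atypical tuples have total probability at most $C\exp(-c\ell^{1/3})$.

We have $\sum q_i(1-q_i)\sim|T|\ell/b$ and $\sum q_i^2\sim(2\ln2-1)|T|\ell/b$. Let $\phi$ be the centered Gaussian density with covariance $\Sigma=|T|\operatorname{Cov}(a_i)/b$, and let $\mu$ be centered Gaussian with covariance $(2\ln2-1)\Sigma$. For typical tuples, the joint density of the vectors $a(S_j)/\sqrt\ell$ converges to
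$$(x_1,\dots,x_k)\mapsto\mathbb E\prod_j\phi(x_j-\mu).$$
The convergence is uniform. Indeed, the local limit theorem for densities applies to the items that lie in only one set, and the central limit theorem applies to the others.

Consider (a). The event $u(S_j)\le u_j$ confines $a^v(S_j)$ to an interval of length $\varepsilon(u_j-x_{S_j})^+/\hat\lambda$ within $o(\sqrt\ell)$ of zero. Since $e^{\zeta_nx}(u_j-x)^+$ is bounded,
$$\sum_{\text{atypical}}\ \prod_j\varepsilon(u_j-x_{S_j})^+\le C\ell^k\exp(-c\ell^{1/3})=o(1).\tag{12}$$
By (11) and (12), the expected number of typical tuples with $u(S_j)\le u_j$ and $y(S_j)$ in a bounded interval $I_j$ tends to
$$\mathbb E\prod_j\frac{c_0e^{b_1u_j}}{\lambda^*}\int_{I_j}\phi((0,y)-\mu)\,dy.$$

For an atypical tuple with linearly independent incidence vectors, the joint density of the $a^v(S_j)$ is bounded, because the incidence matrix has a nonzero integer minor of order $k$. Such tuples contribute $o(1)$ by (12).

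For a dependent tuple of distinct nonempty sets, take a maximal independent subtuple. Its span contains at most $2^k$ zero-one vectors, so it has boundedly many completions. The subtuple is atypical: if all membership patterns occurred, its span would contain no further nonzero zero-one vector. So these tuples also contribute $o(1)$.

The limits are the factorial moments of a mixed Poisson process with locally bounded intensity, and they determine its law. Under $\phi$, the conditional variance of the second coordinate given the first is $\kappa_1/b_1$. This proves (a).

For (b), apply the same computation to the values $x_S+\hat z(s_j-a(S))/\varepsilon$ with $a(S)\le s_j$. One set cannot give a bounded value for two different targets. Given $\mu$, we obtain independent Poisson processes with $c_0e^{b_2u}\phi(y_j-\mu)/z^*$ expected points below $u$. Their lowest points have the stated law. □

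### 5.2. Two Tail Bounds

Lemma 7 does not yet determine the optimum. Polynomially many interdictions rank far behind the first ones, and one of them might leave the follower an unusually awkward knapsack. The next two lemmas exclude this.

Fix a large constant $C_1$. A *candidate* is a subset of the leader's core with $a^v(S)\le R_u$, $u(S)\le C_1\ell$, and $|y(S)|\le C_1\sqrt\ell$. Put $t(S)=u(S)-y(S)^2/\kappa_2$.

**Lemma 8.** *For every $\eta>0$ there are a constant $M$ and, for large $n$, an event $\mathcal E_1$ of the leader's core with probability at least $1-\eta$, such that for all real $t$,*
$$\mathbb E\big[|\{\text{candidates }S:t(S)\le t\}|;\ \mathcal E_1\big]\le M\max\{e^{2b_1t},e^{b_1t/2}\}.$$

*Proof.* Condition on the penalties, on $R_u,R_l$, and on all $d_i$. Each $a_i^v$ is then uniform on a union of at most two intervals. Their total length is at most $x$ with probability $O(x)$. Let $\mathcal E_1$ be the event that Lemma 6 holds and that

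- all these conditional densities are at most $\ell^4$;
- at least $c\ell$ items with $r_i\le1$ are *wide*, meaning that their density is at most $C$;
- $|\Lambda_\tau(\zeta_n,0)|=|\sum q_id_i|\le C\sqrt\ell$.

The first two conditions hold w.h.p. By Chebyshev's inequality, the third holds with probability at least $1-\eta/2$ for large $C$.

A sum of $k$ independent variables with densities at most $C$ has density at most $C\sqrt{2/k}$ (Rudelson and Vershynin 2015, Theorem 1.2). So $a^v(S)$ has density at most $C/\sqrt\ell$ if $S$ contains $c'\ell$ wide items. For bounded $\tau$ and small $c'$, the other sets have total $\mathbb P_{\zeta_n,\tau}$-probability at most $e^{-c\ell}$, and for those that are nonempty the density is at most $\ell^4$. For $S=\emptyset$ we use the bounded density of $R_u$ instead.

Fix an integer $j$ with $|j|\le C_1\sqrt\ell+1$. A candidate with $y(S)\in[j,j+1)$ and $t(S)\le t$ satisfies
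$$|d(S)-j\sqrt\ell|\le2\sqrt\ell,\qquad u(S)\le u_j:=t+(|j|+1)^2/\kappa_2 .$$
Take $\tau=b_1j/(\kappa_1\sqrt\ell)$. By Lemma 6(a) and Taylor's formula in $\tau$, each set that satisfies the first condition has
$$\mathbb P_{\zeta_n,\tau}(S)\ge n^{-1}e^{-\zeta_nx_S+D_j},\qquad D_j=(1-o(1))\frac{b_1j^2}{2\kappa_1}-C|j|.$$
The second condition confines $a^v(S)$ to an interval of length $\varepsilon(u_j-x_S)^+/\hat\lambda$. By Lemma 6(b), the mean of $e^{\zeta_nx_S}(u_j-x_S)^+$ under $\mathbb P_{\zeta_n,\tau}$ is at most $Ce^{\zeta_nu_j}/\sqrt\ell$. The expected number of these candidates is therefore at most
$$C\varepsilon n\,e^{\zeta_nu_j-D_j}\big(\ell^{-1}+\ell^4e^{-c\ell}\big)\le Ce^{\zeta_nu_j-D_j}.$$
By (5), $1/(2\kappa_1)\ge8/(7\kappa_2)$. Hence the sum over $j$ is at most $Me^{\zeta_nt}$. □

**Lemma 9.** *For every $\eta>0$ there are a constant $M$ and, for large $n$, an event $\mathcal E_2$ of the follower's core with probability at least $1-\eta$, such that for $|y|\le C_1\sqrt\ell$ and $0\le t\le\ell^{3/2}$,*
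$$\Pr\big(\mathcal E_2,\ G(y\sqrt\ell)-m_2>M+0.6\,y^2/\kappa_2+t\big)\le Me^{-6b_2t}.$$

*Proof.* We split the core using the penalties only. The $F=\lfloor\ell^{1/4}\rfloor$ items of least penalty are *free*; w.h.p. their total penalty is below 1. From each penalty range $[j,j+1)$ with $1\le j\le\ell^2-1$, we put $\lfloor\min\{e^{bj/2},|T|\ell\}\rfloor$ items in *reserve*. The remaining items form the *base*. The event $\mathcal E_2$ will be the intersection of the likely events that we use.

**Step 1: the base covers a thin, evenly spread set of targets.** Divide $[-w_0,w_0]$ into $\lceil\ell^5\rceil$ equal cells, and round the base marks to the cell centers. Subset sums change by $O(\ell^{-2})$. Let $\Lambda_0$ be the function $\Lambda$ of the rounded base, put $\ell'=\ell-F\ln2$, and define
$$m_0(s)=\max_{\zeta>0,\ \tau}\ \frac{\ell'+\tau s-\Lambda_0(\zeta,\tau)}\zeta .$$
In the variables $(x_1,x_2)=(1/\zeta,\tau/\zeta)$ the objective is concave. After division by $\ell$, it approaches $x_1+(s/\ell)x_2-(bx_1^2+\kappa x_2^2)/2$, together with its derivatives. So for $|s|\le2C_1\ell$, the maximizer stays in a compact set and $m_0''(s)=(1+o(1))/(\kappa\ell)$.

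Let $\zeta_0$ maximize $(\ell'-\Lambda_0(\zeta,0))/\zeta$. It depends only on the penalties and tends to $b$. The function $m_0$ is least at $\partial_\tau\Lambda_0(\zeta_0,0)$, which has mean zero and variance $O(\ell)$ given the penalties. Its least value is at most $m+C$, because
$$\Lambda(\zeta_0,0)-\Lambda_0(\zeta_0,0)\le F\ln2+\sum_je^{bj/2-\zeta_0j}\le F\ln2+C.$$
Hence, with probability at least $1-\eta/2$,
$$m_0(s)\le m+C+0.55\,s^2/(\kappa\ell)\qquad\text{for }|s|\le2C_1\ell.\tag{13}$$

Divide this range into windows of length $w_0/2$, and let $s$ be the center of one. At the maximizer defining $m_0(s)$, the pair $(r(S),d(S))$ has mean $(m_0(s),s)$. Each set within bounded distance of this mean has probability $\Theta(e^{-\ell'})$. By Lemma 6(b), we can choose $\lceil c2^{-F}/\varepsilon\rceil$ base sets with $r(S)\le m_0(s)$ and rounded sum in the middle third of the window.

Given the rounded marks, two distinct sets have true sums within $\varepsilon$ of each other with probability at most $C\varepsilon\ell^5$. The expected fraction of chosen sets that have such a neighbor is thus at most $C2^{-F}\ell^5$. W.h.p. this fraction is below one half in all $O(\ell)$ windows. The union of the intervals $[a(S),a(S)+\varepsilon]$ then contains a set $\Omega_0$ that has measure exactly $\omega_0=c2^{-F}$ in each window.

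**Step 2: the free items double this set.** Let $a_1,\dots,a_F$ be the free marks, and put
$$\Omega_k=\Omega_{k-1}\cup(\Omega_{k-1}+a_k),\qquad\omega_k=2^k\omega_0 .$$
The set $\Omega_k$ has measure at most $3\omega_k$ in any interval of length $w_0$. Fix an integer $s_0$ with $|s_0|\le C_1\ell+1$, and let $I_k$ be the interval with center $s_0$ and radius $F-k+2$. Call step $k$ *bad* if
$$|\Omega_{k-1}\cap(\Omega_{k-1}+a_k)\cap I_k|>\omega_k^{3/2}.$$
Given the past, the left side has mean at most $C(F-k+1)\omega_k^2$. So step $k$ is bad with conditional probability at most $C2^{-(F-k)/3}$. The probability of 72 or more bad steps among $k\le F-j$ is therefore at most $C2^{-24j}$.

Let $\rho_k$ be the minimum of $|\Omega_k\cap I|/\omega_k$ over the intervals $I\subseteq I_k$ of length $w_0$. Then $\rho_0\ge1$. Every step has $\rho_k\ge\rho_{k-1}/2$, and a step that is not bad has $\rho_k\ge\rho_{k-1}-\omega_k^{1/2}$. With fewer than 72 bad steps, $\rho_{F-j}\ge2^{-72}-C2^{-j/2}$.

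Consequently, for $C\le j\le F$, the following holds except with probability $C2^{-24j}$:
$$|\Omega_F\cap[s-w_0,s+w_0]|\ge c2^{-j}\quad\text{whenever }|s-s_0|\le1.\tag{14}$$
In particular, w.h.p. (14) holds for all $s_0$ with $j=\lfloor\log_2\sqrt\ell\rfloor$.

**Step 3: the reserve provides independent trials.** Let $s=y\sqrt\ell$. If $s-a_i\in\Omega_F$ for a reserve item $i$, then the base set involved comes from a window centered within $F+2$ of $s$. By (13),
$$G(s)\le m+M+0.6\,y^2/\kappa+r_i.$$
Under (14), the reserve items succeed in this way independently, each with probability at least $c2^{-j}$.

For $C\le t\le(2/b)\ln\ell$, at least $ce^{bt/2}$ reserve items have $r_i\le t$. Choose $2^j$ of order $e^{bt/4}$. The failure probability is at most $Ce^{-6bt}+\exp(-ce^{bt/4})$. For larger $t$, there are at least $c\ell t/\ln\ell$ such items. With $2^j$ of order $\sqrt\ell$, the failure probability on $\mathcal E_2$ is at most $\exp(-c\sqrt\ell\,t/\ln\ell)$. Bounded $t$ is covered by enlarging $M$. □

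### 5.3. The Limit Law

Define
$$\nu=\frac{|T_1|}{|T_2|},\qquad\sigma^2=(2\ln2-1)\,\frac{\nu\,\kappa_1}{\kappa_2-\kappa_1}.$$
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $\xi_1,\xi_2,\dots$ be standard exponential and $Z_0,Z_1,\dots$ standard normal, all independent of each other and of this process. Put $W_k=\xi_k^{\nu}e^{\sigma Z_0Z_k}$.

**Theorem 3.** *In the model of §2, if $\beta<\beta_c(\alpha)$, then $J_n$ converges in distribution to the almost surely finite index*
$$J=\arg\min_{k\ge1}\ \Gamma_k/W_k .$$
*With $\overline W=\mathbb E[W_1\mid Z_0]$ and $\widehat W=\mathbb E[\max\{W_1,W_2\}\mid Z_0,W_1]$,*
$$\Pr(J=k)=\mathbb E\Big[\frac{W_1}{\widehat W}\Big(1-\frac{\overline W}{\widehat W}\Big)^{k-1}\Big].\tag{15}$$
*In particular, the probability that the first interdiction is optimal tends to $\mathbb E[W_1/\widehat W]\in(0,1)$.*

*Proof.* **Step 1: reduction to the cores.** W.h.p. all $O(\ell^3)$ core items have $v_i\ge\ell^{-4}$. The items of the leader's core then have $g_i\ge c\ell^{-4}$, and those of the follower's core have $h_i\le-c\ell^{-4}$. A candidate $S$ thus defines an interdiction $X_S=A\oplus S$ with
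$$E(X_S)=\varepsilon(m_1+u(S)),\qquad s(X_S)=y(S)\sqrt\ell .$$
By Lemma 7(a), w.h.p. $UB\le\hat V+C\ell^2/n$. By (9), every optimal interdiction then has $U(X)\le\hat V+C\ell^2/n$, after enlarging $C$.

Consider any $X$ with this property. By Lemma 5 and (1), it consists of a set $X_S$ and some *idle* items, which have $g_i\le0$ and $v_i=O(\ell^2/n)$. The set $S$ is a candidate if $C_1$ is large. Idle items lie outside the cores, so they have $g_i<-\ell^3/n$. The set $X$ avoids the follower's core.

By (2) and (9), a best reaction to $X$ differs from $P\setminus X$ only within the follower's core. Thus $K(X)=L(X,\hat z)-\varepsilon G(s(X))$.

Also $|z_X-\hat z|=O(\ell/n)$. For $|x|\le C\ell$, the strong law of large numbers for the follower's core shows that $L(X,\cdot)$ has slope $s(X)+\kappa_2x+o(|x|+\sqrt\ell)$ at $\hat z+x/n$. Both $K(X)$ and $U(X)$ therefore depend only on $S$. In units of $\varepsilon$, and up to shifts common to all candidates, they equal
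$$K'(S)=u-G(y\sqrt\ell)+m_2,\qquad U'(S)=u-(1+o(1))\frac{y^2}{2\kappa_2}+o(1),\tag{16}$$
where $u=u(S)$ and $y=y(S)$. The same argument gives (16) for every candidate.

**Step 2: only a bounded region matters.** Fix $\eta>0$. By Lemmas 7 and 8, there is a constant $M_0$ such that, with probability at least $1-3\eta$, some candidate has $K'\le M_0$ and all candidates have $t(S)\ge-M_0$.

Put $\Psi(S)=u-0.6y^2/\kappa_2$, so that $\Psi(S)\ge t(S)$. The cores are independent and $b_2\ge b_1$. By Lemma 9, for a given candidate with $\Psi(S)>R$, the probability that $\mathcal E_2$ holds and $K'(S)\le M_0$ is at most
$$Ce^{-6b_1\Psi(S)}\le Ce^{-3b_1R}e^{-3b_1t(S)}.$$
By Lemma 8, the sum of these bounds over the candidates with $t(S)\ge-M_0$ has expectation at most $Ce^{-3b_1R}$ on $\mathcal E_1$.

For large $R$, with probability at least $1-6\eta$, all optimal candidates therefore lie in the bounded region $\{t\ge-M_0,\ \Psi\le R\}$ of the $(u,y)$-plane. By (16), $\Psi-1\le U'\le u+1$. So all candidates that precede them in the order of $U'$ also lie in a fixed bounded region.

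**Step 3: the limit.** On bounded regions we apply Lemma 7(a), and then Lemma 7(b) conditionally on the leader's points. In the coordinates $U'=u-y^2/(2\kappa_2)$ and $y$, the limit intensity is a product. One factor is a multiple of $e^{b_1U'}$. The other is a Gaussian density in $y$ with variance $\kappa_1\kappa_2/(b_1(\kappa_2-\kappa_1))$.

Order the points by $U'$. Up to terms that do not depend on $k$, we have $b_1U_k'=\ln\Gamma_k$ and
$$b_1K_k'=\ln\Gamma_k+\frac{b_1\mu y_k}{\kappa_2}-\frac{b_1}{b_2}\ln\xi_k .$$
Here $b_1/b_2=\nu$. Centering the $y_k$ changes only the common term, and standardizing $\mu$ and $y_k$ turns the middle term into $-\sigma Z_0Z_k$. So $b_1K_k'=\ln(\Gamma_k/W_k)$.

Given $Z_0$, the ratios $\Gamma_k/W_k$ form a Poisson process of finite rate $\overline W$, so they have a unique minimum. Together with Step 2, this shows that the rank of the optimal candidate in the order of $U'$ converges in distribution to $J$.

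**Step 4: CCLW follows this order.** Fix $k$, and let $S_1,\dots,S_k$ be the first $k$ candidates. W.h.p. there are no ties. Suppose that iterations $1,\dots,k-1$ produced $X_{S_1},\dots,X_{S_{k-1}}$, up to idle items.

For $j<k$, the reaction $Y^j$ contains no idle item, so its cut excludes $X_{S_j}$ with any choice of idle items. The costs of $X_{S_j}$ and $X_{S_k}$ differ by $O(\ell^2/n)<\ell^{-4}$, so $X_{S_k}\setminus X_{S_j}$ contains an item of the leader's core. This item lies in $Y^j$ and has profit at least $c\ell^{-4}$. Since $p(Y^j)\le OPT+O(\ell^2/n)$, the set $X_{S_k}$ satisfies the cut.

By (10), $X_{S_k}$ with its optimal multiplier also satisfies the strong cut and does not trigger the stopping rule. Hence $\mathrm{MIP}^k$ returns $X_{S_k}$, up to idle items. Making the solution maximal does not increase $U$, and the unused budget is too small for a core item, so only idle items are added. By induction, $\Pr(J_n=k)\to\Pr(J=k)$.

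**Step 5: the formula.** Condition on $Z_0$. A point with $(\Gamma,W)=(x,W_1)$ is the minimizer and has index $k$ exactly when two conditions hold. No point has a smaller ratio, and exactly $k-1$ points have a smaller $\Gamma$ and a larger ratio. The two counts are independent Poisson variables with means $x\overline W/W_1$ and $x(\widehat W-\overline W)/W_1$. Integrating over $x>0$ gives (15). Every term of (15) is positive, so $0<\Pr(J=1)<1$. □

**Corollary 1.** *In the model of §2, let $\beta\ne\beta_c(\alpha)$ and $\eta>0$. There is a number $k=k(\alpha,\beta,\eta)$ such that, for all large $n$, CCLW stopped after $k$ iterations returns an optimal interdiction with probability at least $1-\eta$. If $\beta<\beta_c(\alpha)$, no fixed $k$ succeeds with probability tending to 1.*

**Example 1.** Let $3/8\le\alpha=\beta<3/7$. For $z+\lambda\le1$,
$$f=\frac{\beta z}2+\frac{(1-\alpha)\lambda}2-\frac{z\lambda}4-\frac{\lambda^2}6 .$$
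The saddle point is $z^*=2-14\alpha/3$, $\lambda^*=2\alpha$, and $T_1=T_2=[0,1]^2$. Hence
$$\gamma=\frac{2\pi}3\sqrt{3-7\alpha},\qquad\nu=1,\qquad\sigma^2=\frac79(2\ln2-1).$$
The exponent $\gamma$ vanishes continuously at $3/7$. The law of $J$, in contrast, is the same throughout this interval. The limiting probability that the first interdiction is optimal therefore jumps at $3/7$.

## 6. Comparison with Published Computational Results

Caprara et al. (2016) use budget fractions close to $\alpha=\beta=\mathrm{INS}/11$, for $\mathrm{INS}=1,\dots,10$. The threshold $3/7$ corresponds to $\mathrm{INS}\approx4.7$. In their Tables 1 and 4, all 25 instances with $\mathrm{INS}\ge6$ take two MIPs, and those with $\mathrm{INS}=5$ take between 2 and 15. All 20 instances with $\mathrm{INS}\le4$ take more than two, often hundreds. Of these, 18 were solved, and the optimum appeared in the first iteration 14 times and in the second 4 times.

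The earlier sufficient condition for two iterations fails w.h.p. when $\alpha=\beta<2/3$. Indeed, the items with $v_i>w_i$ carry two thirds of the total cost but only one third of the total weight. The leader can spend almost the whole budget on them and become maximal with $o(n)$ further items. This leaves more than the follower can pack. Theorem 1 thus covers the fractions $5/11$, $6/11$, and $7/11$, which that condition does not.

The comparison is qualitative. The experiments use small integers and $n\le55$, whereas our theorems concern real data and give no rates of convergence.

## 7. Conclusions

On uniform random instances with $\beta\ne\beta_c(\alpha)$, the fractional follower places the true optimum among the first few interdictions, and the length of this list is bounded in probability. For small budgets, almost all the work of CCLW goes into the proof of optimality, because the strong cut leaves a window of constant width while the competing values differ by order $\ln n/n$.

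We have not treated the curve $\beta=\beta_c(\alpha)$ itself, or integer data from a fixed range. It would also be interesting to know whether the rank of the optimum stays bounded in probability when the follower has several constraints. Our tail bounds use the strict inequality between the two curvatures in (5) and a one-dimensional doubling argument, and both would need a replacement.
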